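\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Stable matchings with switching costs]{The likely number of stable matchings with small switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random market of $n$ firms and $n+k$ workers whose utilities are independent exponentials of rate $\lambda$. A matching is $\eps$-stable if it survives when matched agents switch partners only for a gain exceeding $\eps$. Pittel and Rudov proved that the \emph{expected} number of $\eps$-stable matchings is polynomial for $\eps\lambda=O(n^{-1}\log n)$ and super-polynomial for $\eps\lambda\gg n^{-1}\log n$. We show that the explosion takes place in almost every market, and we find its size. Let $n^{-1}\log n\ll\eps\lambda\ll1$ and $\mu=\eps\lambda\bigl(2n-k\log(1+n/k)\bigr)$. Uniformly over $k\ge0$, the number of $\eps$-stable matchings is $2^{(1+o(1))\mu}$ with high probability, whereas its expectation is $e^{(1+o(1))\mu}$. So the expectation comes from rare markets, and the likely number is the expectation raised to the power $\log 2+o(1)$. If $k$ is at least of order $n$, the same formulas hold for $n^{-1}\ll\eps\lambda\ll1$.
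\end{abstract}

\maketitle

\section{Introduction and main results}

A market consists of $n$ firms and $m=n+k$ workers, $k\ge0$. Their preferences are generated by two $n\times m$ matrices $\bX=\{X_{i,j}\}$ and $\bY=\{Y_{i,j}\}$ with independent entries, uniform on $[0,1]$. Firm $i$ has utility $\lambda^{-1}\log(1/X_{i,j})$ for worker $j$, and worker $j$ has utility $\lambda^{-1}\log(1/Y_{i,j})$ for firm $i$; thus smaller entries are better. A matching $M$ gives distinct workers to the $n$ firms, leaving $k$ workers single. We write $M(a)$ for the partner of an agent $a$, and set
\[
x_i=X_{i,M(i)},\qquad y_j=Y_{M(j),j},\qquad y_j=1\ \text{ if $j$ is single}.
\]
A pair $(i,j)$ \emph{blocks} $M$ if $X_{i,j}<x_i$ and $Y_{i,j}<y_j$, and $M$ is \emph{stable} if no pair blocks it. Gale and Shapley \cite{GS} proved that a stable matching exists for any strict preference lists. Starting from an integral formula of Knuth \cite{Knu}, Pittel \cite{Pit1} showed that for $k=0$ the expected number of stable matchings is asymptotic to $e^{-1}n\log n$. For $k>0$ see \cite{AKL}, \cite{Pit3}.

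Pittel and Rudov \cite{PR} added a switching cost $\eps>0$. Put
\[
\theta=\eps\lambda,\qquad q=e^{-\theta}.
\]
Say that firm $i$ \emph{wants} worker $j$ if $X_{i,j}<qx_i$, and that worker $j$ \emph{wants} firm $i$ if $j$ is single or $Y_{i,j}<qy_j$. A matching is \emph{$\eps$-stable} if no firm and worker want each other. Let $Z$ be the number of $\eps$-stable matchings. The main theorem of \cite{PR} says that, uniformly over $k\ge0$, $\E Z$ is polynomially large if $\theta=O(n^{-1}\log n)$, and super-polynomially large if $\theta\gg n^{-1}\log n$.

A large expectation does not imply that a typical market has many $\eps$-stable matchings. Does $Z$ itself explode, and if so, how large is it?

An extreme case suggests the answer. Let $k\to\infty$ with $n$ fixed, so that the firms stop competing. Each firm may then take any worker whose entry is within a factor $1/q$ of the smallest entry in its row. In the limit the number $G$ of such workers is geometric, $\Prob(G=r)=q(1-q)^{r-1}$, and $Z$ is a product of $n$ independent copies of $G$. Now
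\[
\log\E G=\theta,\qquad \E\log G=\theta\log2+O(\theta^2).
\]
So for small $\theta$ about $\theta n$ firms have two options each, and the likely value of $\log Z$ is about $\log2$ times $\log \E Z$.

There is no such product structure when $k=O(n)$, since one switch starts a chain of further moves. We prove that the factor $\log 2$ is nevertheless correct for every $k$, down to $k=0$. Define
\[
\mu=\theta\Bigl(2n-k\log\frac{n+k}{k}\Bigr),
\]
with $\mu=2\theta n$ for $k=0$; always $\theta n\le\mu\le2\theta n$. Our main result is as follows.

\begin{theorem}\label{thm1}
For every $\delta\in(0,1)$ there is $K=K(\delta)$ such that, whenever $n\ge2$, $k\ge0$ and $Kn^{-1}\log n\le\eps\lambda\le1/K$,

{\bf(i)} $e^{(1-\delta)\mu}\le\E Z\le e^{(1+\delta)\mu}$;

{\bf(ii)} $\Prob\bigl(2^{(1-\delta)\mu}\le Z\le2^{(1+\delta)\mu}\bigr)\ge1-e^{-\delta^2\mu/50}$.

\noindent If $k\ge an$ for a fixed $a>0$, both statements hold in the wider range $K/n\le\eps\lambda\le1/K$, with $K=K(\delta,a)$.
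\end{theorem}

The exponent in (i) is implicit in the estimates of \cite{PR}; the new content is (ii). Since $Z$ is nondecreasing in $\eps$, (ii) shows that for every $\eps\lambda\gg n^{-1}\log n$ the number $Z$ is super-polynomial with probability tending to one, uniformly over $k$. Likewise, for each fixed $\eps\lambda>0$ it is exponentially large outside an event of exponentially small probability. On the other hand, for $n^{-1}\log n\ll\eps\lambda\ll1$ the expectation exceeds the likely value by a super-polynomial factor. We do not determine the exact exponent for fixed $\eps\lambda$, or for $\eps\lambda$ of order $n^{-1}\log n$ when $k=o(n)$.

The proof also tells how far the $\eps$-stable matchings are from being stable.

\begin{theorem}\label{thm2}
Let $n\to\infty$ and $\eps\lambda\to0$. Suppose that either $\eps\lambda\gg n^{-1}\log n$, or $\eps\lambda\gg n^{-1}$ and $\liminf k/n>0$. Fix $\delta\in(0,1)$. With probability tending to one, no $\eps$-stable matching has more than $(1+\delta)\mu$ blocking pairs, and all but $o(Z)$ of them have between $(\frac12-\delta)\mu$ and $(\frac12+\delta)\mu$ blocking pairs.
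\end{theorem}

Both theorems come from counting the \emph{ties} of a matching. A tie occurs when an agent is wanted by somebody whose utility is within $\eps$ of its partner's. If $T(M)$ is the number of ties, then the sum of $2^{-T(M)}$ over the $\eps$-stable matchings is likely to be $e^{o(\mu)}$. The lower bound on this sum comes from a deterministic inequality, Lemma \ref{kraft}. The harder step is to show that in a typical market \emph{no} $\eps$-stable matching has many more than $\mu$ ties. For this we prove that each of them almost coincides with a stable matching of one of a few submarkets, and that the two matchings have nearly the same tied agents.

{\bf Note.} Several ingredients are borrowed. Our first-moment integrals follow \cite{Knu}, \cite{Pit1}, \cite{Pit3}, \cite{PR}. Condition (R1) below is a form of Pittel's law of hyperbola \cite{Pit2}. The exponential law (R3), and its extension to almost stable matchings by a union bound over submarkets, were obtained for nearly balanced markets by Ashlagi, Braverman and Zhao \cite{ABZ}; we prove the version, uniform in $k$, that we need. For $k=0$ the second moment of the number of stable matchings was evaluated by Lennon and Pittel \cite{LP}, far more precisely than in our Lemma \ref{second0}. Breaking ties and then applying the Gale--Shapley theorem is standard for weak stability \cite{Irv}; what matters here is the particular random rule. A first moment inflated by many combinable modifications of one matching also appears in the work of Chin and Michelen \cite{CM} on the roommates problem.

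\section{Proofs}

If Theorem \ref{thm1} were false, letting $K\to\infty$ would produce a sequence of counterexamples. Passing to subsequences, it therefore suffices to prove both theorems for the late terms of a sequence of triples $(n,k,\theta)$ with
\begin{equation}\label{H}
\theta\to0,\quad \theta n\to\infty,\quad \frac kn\to\kappa\in[0,\infty],\quad\text{and}\quad\frac{\theta n}{\log n}\to\infty\ \text{ if }\kappa=0.
\end{equation}
We assume \eqref{H} from now on. All $o(\cdot)$ bounds are deterministic and uniform over the matchings considered. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-\omega\theta n}$ for some $\omega\to\infty$. Put $Q=1+n/(k+1)$. By \eqref{H}, each fixed power of $Q$ is $e^{o(\theta n)}$.

The \emph{cells} of a matching $M$ are the pairs $(i,j)$ with $j\ne M(i)$. Given $\bx=(x_i)$ and $\by=(y_j)$, the points $(X_{i,j},Y_{i,j})$ in the cells are independent and uniform on $[0,1]^2$. By symmetry, first moments can be computed for $M(i)\equiv i$ and multiplied by $(m)_n=m!/k!$. Let
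\[
s=\sum_{i\le n}x_i,\qquad t=\sum_{j\le m}y_j=k+\sum_{j\le n}y_j,
\]
and introduce a measure on $[0,1]^{2n}$,
\[
d\nu=(m)_n\exp\Bigl(-\sum_{\text{cells}}x_iy_j\Bigr)d\bx\,d\by=(m)_n\exp\Bigl(-st+\sum_{i\le n}x_iy_i\Bigr)d\bx\,d\by .
\]
Call $(\bx,\by)$, and also $M$, \emph{$\eta$-regular} if
\begin{itemize}
\item[(R1)] $|st-n|\le\eta n$;
\item[(R2)] $|m(1-e^{-s})-n|\le\eta n$;
\item[(R3)] $\bigl|n^{-1}\#\{i:x_i>z\}-e^{-nz/s}\bigr|\le\eta$ for all $z\ge0$;
\item[(R4)] the empirical distribution function of $y_1,\dots,y_n$ is everywhere within $\eta$ of the distribution function of the density $se^{-sy}/(1-e^{-s})$ on $[0,1]$, and $\bigl|\frac{s(t-k)}n-1+\frac{s}{e^s-1}\bigr|\le\eta$.
\end{itemize}

\begin{lemma}\label{reg}
The total mass of $\nu$ is $O(Q^2)$. For each $\eta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge0$,
\[
\int_{\text{\rm not $\eta$-regular}}e^{cst}\,d\nu\le e^{-cn}.
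\]
\end{lemma}

\begin{proof}
Let $\psi(s)=\binom mn(1-e^{-s})^ne^{-ks}$, the probability that a binomial variable with parameters $m$ and $1-e^{-s}$ equals $n$. Using $1-e^{-s}\le\min(s,1)$, and the beta integral if $k\ge1$, we get
\begin{equation}\label{I}
I:=\int_0^{2n}\frac{n\psi(s)}s\,ds\le\begin{cases}m/k,&k\ge1,\\ n(1+\log2n),&k=0.\end{cases}
\end{equation}
Let $\varphi(z)=\int_0^1e^{-zy}dy$. We have $-(\log\varphi)'(z)\le\min(1,1/z)\le2/(1+z)$, so $\varphi(s-x_j)\le\varphi(s)e^{2x_j/s}$. Integrating first over $\by$, the mass of $\nu$ is
\[
(m)_n\int e^{-ks}\prod_{j\le n}\varphi(s-x_j)\,d\bx\le e^2(m)_n\int_0^ne^{-ks}\varphi(s)^n\frac{s^{n-1}}{(n-1)!}\,ds\le e^2I=O(Q^2).
\]

Now let $\tilde\nu$ have density $(m)_ne^{-st}$ on $\{\bx\ge0,\ s\le n\}\times[0,1]^n$. Under $\tilde\nu$ the variable $s$ has density $n\psi(s)/s$. Given $s$, the vector $\bx/s$ is uniform on the simplex, and $y_1,\dots,y_n$ are independent with the density in (R4). We claim that each of (R1)--(R4) fails on a set of $\tilde\nu$-measure exponentially small in $n$, uniformly in $k$.

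Rescaling $\bx$ and using \eqref{I}, we have for large $n$
\begin{equation}\label{mgf}
\int e^{ust}\,d\tilde\nu\le n^2(1-u)^{-n},\qquad|u|\le1/2.
\end{equation}
Markov's inequality with $u=\pm\eta/2$ settles (R1). For (R2), put $\rho=m(1-e^{-s})/n$. The Chernoff bound gives $\psi(s)\le(\rho e^{1-\rho})^n$, and $\rho e^{1-\rho}$ is bounded away from $1$ when $|\rho-1|>\eta$. Moreover $\int_0^n\rho e^{1-\rho}s^{-1}ds\le2e+\log n$, because $ms/2n\le\rho\le ms/n$ for $s\le1$. This settles (R2).

For (R3) and (R4), condition on $s$. The vector $\bx/s$ is distributed as $n$ independent standard exponentials divided by their sum. The variables $sy_j$ have mean $1-s/(e^s-1)$ and are stochastically smaller than a standard exponential. Apply the Chernoff bound to the two sums. To the empirical distribution functions apply the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, by which a uniform deviation exceeding $u$ has probability at most $2e^{-2nu^2}$. The resulting bounds are uniform in $s$, and the claim follows from \eqref{I}.

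Thus the irregular set has $\tilde\nu$-measure at most $e^{-c_1n}$, $c_1=c_1(\eta)>0$. Since $\sum_ix_iy_i\le\min(s,t)\le\sqrt{st}\le cst+1/(4c)$, the Cauchy--Schwarz inequality and \eqref{mgf} bound the integral in the lemma by
\[
e^{1/(4c)}\bigl(e^{-c_1n}\,n^2(1-4c)^{-n}\bigr)^{1/2}.
\]
This is at most $e^{-cn}$ for small $c$ and large $n$.
\end{proof}

Given $(\bx,\by)$, the agents of a cell $(i,j)$ want each other with probability $p_{i,j}=q^2x_iy_j$ if $j\le n$, and $p_{i,j}=qx_i$ if $j>n$. Hence
\begin{equation}\label{tilt}
(m)_n\exp\Bigl(-\sum_{\text{cells}}p_{i,j}\Bigr)d\bx\,d\by=e^{\Delta}d\nu,\qquad\Delta:=\sum_{\text{cells}}(x_iy_j-p_{i,j})\le2\theta st.
\end{equation}
By Lemma \ref{reg} we can fix $\eta\to0$ so slowly that the expected number of $\eps$-stable matchings that are not $\eta$-regular is at most $e^{-\sqrt\theta\,n}$. With this $\eta$ we simply say ``regular''. In particular, \emph{w.o.p.\ all $\eps$-stable matchings are regular.}

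We list the properties of a regular $(\bx,\by)$ that we need. First,
\begin{equation}\label{sizes}
st=n+o(n),\quad s=o(n),\quad ks=k\log\frac mk+o(n),\quad\Delta=\mu+o(\theta n).
\end{equation}
The second relation is (R3) at $z=1$. For the third, (R1) and (R4) give $ks/n=s/(e^s-1)+o(1)$. In terms of $v=1-e^{-s}$, the ratio $s/(e^s-1)$ equals $-v^{-1}(1-v)\log(1-v)$, which extends continuously to $[0,1]$; and $v=n/m+o(1)$ by (R2). The fourth follows, since $\sum_ix_iy_i\le s$ and
\[
\Delta=(1-q^2)\Bigl(s(t-k)-\sum_ix_iy_i\Bigr)+(1-q)ks=\theta(2st-ks)+o(\theta n).
\]
Second, (R2) shows that $s=O(n/m)$ if $\kappa>0$, and $s\to\infty$ if $\kappa=0$. Third, for any set $A$ of $o(n)$ firms and any set $J$ of $o(n)$ workers,
\begin{equation}\label{UI}
t\sum_{i\in A}x_i=o(n),\qquad s\sum_{j\in J}y_j=o(n^2/m).
\end{equation}
Indeed, for $\xi_i=nx_i/s$ or $\xi_i=sy_i$ $(i\le n)$, conditions (R3), (R4) give $n^{-1}\sum_i(\xi_i-L)_+\le e^{-L}+\eta(1+L)$ for every $L>0$. So any $o(n)$ of the $\xi_i$ have sum $o(n)$. This proves the first bound. It also proves the second for $\kappa=0$, since then $ks=o(n)$; for $\kappa>0$ use $s=O(n/m)$.

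The next lemma lets us bound the number of unlikely cells in all $\eps$-stable matchings at once. It is a variant of the disjointness lemma of Erd\H os and Tetali \cite{ET}.

\begin{lemma}\label{wit}
Suppose that to each matching and each regular $(\bx,\by)$ we assign a family of events, called witnesses. Each witness is determined by one or two cells, and their conditional probabilities sum to at most $\Lambda$. The probability that, for some regular $\eps$-stable matching, $r$ witnesses occur on pairwise disjoint sets of cells is at most
\[
e^{3\theta n}(e^3\Lambda/r)^r.
\]
In particular, if $h\ge\theta n$ and $\Lambda=o(h)$, then w.o.p.\ every $\eps$-stable matching has only $o(h)$ disjoint witnesses occurring.
\end{lemma}

\begin{proof}
Choose the $r$ witnesses, and in each of the other cells require that the agents do not want each other. At most $2r$ cells are left out, so the conditional probability is at most $(\Lambda^r/r!)\exp(2r-\sum p_{i,j})$. Integrate, using \eqref{tilt}, \eqref{sizes}, Lemma \ref{reg} and $\mu\le2\theta n$. If $\Lambda\le\alpha h$ with $\alpha\to0$, take $r=\lceil h/\sqrt{\log(1/\alpha)}\,\rceil$.
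\end{proof}

Now we define the ties of $M$. A cell $(i,j)$ is a \emph{tie owned by firm $i$} if $j$ wants $i$ and $qx_i\le X_{i,j}\le x_i/q$. It is a \emph{tie owned by worker $j$} if $j$ is matched, $i$ wants $j$, and $qy_j\le Y_{i,j}\le y_j/q$. No cell is both. A tie is \emph{reversed} if the owner prefers the other agent of the cell to its partner. Let $T^-(M)$ count the reversed ties and $T^+(M)$ the others, and let $T=T^-+T^+$. Below, $\sum^*$ denotes a sum over the regular $\eps$-stable matchings.

\begin{lemma}\label{gen}
We have $\E Z=e^{\mu+o(\theta n)}$, and for fixed $u,v>0$,
\begin{equation}\label{uv}
\E\sum\nolimits^*u^{T^-(M)}v^{T^+(M)}\le\exp\bigl((u+v-1)\mu+o(\theta n)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Given a regular $(\bx,\by)$, the expected number of reversed ties is
\[
\sum_{i\le n}(1-q)x_i\bigl(q(t-k-y_i)+k\bigr)+\sum_{j\le n}(1-q)y_j\,q(s-x_j)=\theta(2st-ks)+o(\theta n),
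\]
which is $\mu+o(\theta n)$. For $T^+$, the factor $(1-q)x_i$ becomes $\min(x_i/q,1)-x_i$, and similarly for $y_j$. The truncation affects only the $x_i$ and $y_j$ $(j\le n)$ that exceed $q$. There are $o(n)$ of these, by $s=o(n)$ and (R4). So by \eqref{UI} the expectation is again $\mu+o(\theta n)$.

Give a cell weight $0$ if its agents want each other, $u$ if it is a reversed tie, $v$ if it is another tie, and $1$ otherwise. The weights $W$ are conditionally independent, and $\E W\le e^{\E W-1}$. Now \eqref{uv} follows from \eqref{tilt}, \eqref{sizes} and Lemma \ref{reg}. The case $u=v=1$ gives the upper bound for $\E Z$.

For the lower bound use $1-p_{i,j}\ge(1-x_iy_j)\exp(x_iy_j-p_{i,j})$. It shows that $\E Z$ is at least $e^{\mu+o(\theta n)}$ times the expected number of regular stable matchings. That number is at least $1-o(1)$, as a stable matching always exists and is $\eps$-stable.
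\end{proof}

This proves part (i) of Theorem \ref{thm1}. We treat the two bounds in part (ii) separately.

\subsection{The lower bound.}

Call a tie $(i,j)$ owned by firm $i$ \emph{clean} if $i$ owns no other tie, and there is no worker $\ell\notin\{j,M(i)\}$ with
\begin{equation}\label{spoil}
q^2x_i\le X_{i,\ell}\le x_i/q^2,\qquad Y_{i,\ell}<\max(Y_{i,j},Y_{i,M(i)}).
\end{equation}
Clean ties owned by workers are defined symmetrically, with the roles of $\bX$ and $\bY$ exchanged. Let $C(M)$ be the number of clean ties.

\begin{lemma}\label{kraft}
For any matrices $\bX,\bY$ with distinct entries in $(0,1)$,
\[
\sum_{M\ \eps\text{\rm-stable}}2^{-C(M)}\ge1.
\]
\end{lemma}

\begin{proof}
We give the agents new preference lists, independently at random. For firm $i$, say that $\ell$ \emph{dominates} $\ell'$ if $X_{i,\ell}<qX_{i,\ell'}$; this is a strict partial order. Starting from an empty list, insert the workers $\ell$ one at a time \emph{in increasing order of $Y_{i,\ell}$}. Place each uniformly at random among the positions that follow all listed workers dominating it and precede all listed workers it dominates. Such a position exists by transitivity. The workers' lists are built symmetrically.

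By \cite{GS}, some matching $M$ is stable for the new lists. An agent who wants somebody under $M$ is single, or lists that agent ahead of its partner. So $M$ is $\eps$-stable. For the same reason, the owner of each tie must list its partner ahead of the other agent of the tie.

Now fix an $\eps$-stable $M$ and a clean tie $(i,j)$ owned by, say, firm $i$. Consider the moment when the later of $j$ and $M(i)$ is inserted. Since no $\ell$ satisfies \eqref{spoil}, every other listed worker either dominates both of them or is dominated by both. Neither of the two dominates the other. Hence there are exactly two admissible positions, and $M(i)$ precedes $j$ with probability $1/2$. Clean ties have distinct owners, so $M$ is stable for the new lists with probability at most $2^{-C(M)}$. Sum over $M$.
\end{proof}

\begin{lemma}\label{clean}
W.o.p., $T(M)-C(M)=o(\theta n)$ for every $\eps$-stable $M$.
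\end{lemma}

\begin{proof}
Let $L=\theta^{-1/4}$. Call \emph{heavy} the firms with $x_i>Ls/n$, the workers with $y_j>Lt/m$, and the partners of these agents. There are at most $n/L$ such firms and $m/L$ such workers, and no such workers if $m\ge2n$, as then $t\ge m/2$. So $o(n)$ agents are heavy. A cell is a tie with conditional probability at most $6\theta x_iy_j$. By \eqref{UI} and Lemma \ref{wit}, w.o.p.\ only $o(\theta n)$ ties involve a heavy agent.

Let $(i,j)$ be a tie owned by $i$ that is not clean, with neither $i$ nor $j$ heavy. Then some other cell $(i,\ell)$ is a tie owned by $i$, or satisfies
\[
q^2x_i\le X_{i,\ell}\le x_i/q^2,\qquad Y_{i,\ell}\le Lt/m.
\]
Summed over $\ell$, the probability of this is at most $3\theta x_it+5\theta x_iLt=O(\theta L^2)=o(1)$. Take these pairs of cells as witnesses. Their total probability is at most $6\theta st\cdot o(1)=o(\theta n)$. A firm owning $r\ge1$ ties of this kind yields at least $\max(1,\lfloor r/2\rfloor)\ge r/3$ disjoint witnesses in its row. By Lemma \ref{wit}, w.o.p.\ there are $o(\theta n)$ such ties.

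For workers the argument is the same in columns, the sum over the second cell being at most $3\theta y_js+5\theta y_jLs=O(\theta L^2)$.
\end{proof}

\begin{lemma}\label{lower}
For fixed $\delta\in(0,1)$, $\Prob\bigl(Z<2^{(1-2\delta)\mu}\bigr)\le e^{-\delta^2\mu/2+o(\mu)}$.
\end{lemma}

\begin{proof}
By Lemmas \ref{kraft} and \ref{clean}, there is $r=o(\mu)$ such that w.o.p.\ $\sum^*2^{-T(M)}\ge2^{-r}$. By \eqref{uv} with $u=v=(1-\delta)/2$, the part of this sum with $T(M)\le(1-\delta)\mu$ has expectation at most
\[
(1-\delta)^{-(1-\delta)\mu}e^{-\delta\mu+o(\mu)}\le e^{-\delta^2\mu/2+o(\mu)}.
\]
So, outside an event of probability $e^{-\delta^2\mu/2+o(\mu)}$, the terms with $T(M)>(1-\delta)\mu$ add up to at least $2^{-r-1}$. Their number is then at least $2^{(1-\delta)\mu-r-1}$.
\end{proof}

\subsection{Approximation by a stable matching.}

A \emph{submarket} is obtained by deleting some agents. Its stable matchings match all of its shorter side, and we define their regularity as before, with the shorter side playing the role of the firms. If $\kappa<\infty$, there are $e^{o(n)}$ ways to delete at most a given number $o(n)$ of agents. So Lemma \ref{reg} and the union bound give:
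\begin{itemize}
\item[$(*)$] \emph{Let $\kappa<\infty$ and $d=o(n)$. There is $\eta'\to0$ such that w.o.p.\ every stable matching of every submarket with at most $d$ agents deleted is $\eta'$-regular.}
\end{itemize}
We call these matchings regular too.

Next we define the \emph{reference markets}. If $\kappa>0$, the whole market is the only one. If $\kappa=0$, then $s\to\infty$ and $s=o(n)$ uniformly over the regular $(\bx,\by)$ of the whole market. So we can fix an integer $g=o(n)$ such that all of them satisfy
\begin{equation}\label{g}
2n/g\le s\le g/4.
\end{equation}
A reference market then has the workers $[n-g]$, and a set of at least $n-2g$ firms of the form $[r]$ or $[r]\setminus\{i\}$. In either case the number of reference markets is $e^{o(\theta n)}$.

We need an approximate form of Conway's lattice operations, see \cite{Knu}.

\begin{lemma}\label{lattice}
Let $M,M'$ be partial matchings, and let $D$ be a set of agents. Suppose that each firm outside $D$ is matched in both, and that each pair blocking either of them meets $D$. Then there are $M^+$ and $M^-$, each a stable matching of a submarket with at most $16|D|$ agents deleted, with the following property. Every firm of the submarket gets the better of its two partners in $M^+$, respectively the worse in $M^-$.
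\end{lemma}

\begin{proof}
Let $M^+$ consist of the pairs $(i,j)$ with $i,j\notin D$ such that $j$ is the better partner of $i$. If, say, $j=M(i)\ne M'(i)$, then $j$ is matched in $M'$ and prefers $M'(j)$ to $i$, since $(i,j)$ does not block $M'$. So in all cases $j$ is matched in both matchings, and $i$ is its worse partner. Hence $M^+$ is a matching, and it has at least $n-3|D|$ pairs.

Let $M^-$ consist of the pairs $(i,j)$ such that $j$ is matched in $M^+$ and $i\notin D$ is the better partner of $j$. In the same way $j$ is the worse partner of $i$. So $M^-$ is a matching, with at least $n-5|D|$ pairs.

For each sign, keep the agents matched by $M^\pm$, and the workers outside $D$ who are single in both $M$ and $M'$. This deletes at most $5|D|$ firms and $11|D|$ workers. Suppose that a kept pair blocks $M^\pm$. One of its members prefers the other to its situations in both $M$ and $M'$, and the second member prefers the first to at least one of its two situations. So the pair blocks $M$ or $M'$ and misses $D$, a contradiction.
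\end{proof}

\begin{lemma}\label{close}
W.o.p., for every $\eps$-stable $M$ there is a regular stable matching $M^0$ of a reference market such that $M^0(i)=M(i)$ for all but $o(n)$ firms $i$.
\end{lemma}

\begin{proof}
Suppose first that $\kappa=\infty$, so that $s\to0$. The cells with $X_{i,j}<x_i$ whose agents do not want each other have total probability at most $ns+\theta ks=o(n)$. By Lemma \ref{wit}, w.o.p.\ every $\eps$-stable matching gives all but $o(n)$ firms their first choice. So any stable matching serves as $M^0$.

Now let $\kappa<\infty$. We will apply $(*)$ only to submarkets with a deterministic bound $o(n)$ on the number of deleted agents. For a stable matching $M^0$ of a reference market, let $x_i^0,y_j^0,s^0,t^0$ refer to the submarket left after its single firms are deleted.\medskip

\noindent\textit{Step 1: there is $M^0$ with $s^0=(1+o(1))s$.} If $\kappa>0$, any stable matching will do, since by (R2) both sums are $\log(1+1/\kappa)+o(1)$.

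If $\kappa=0$, run the proposal algorithm of McVitie and Wilson \cite{MW} with the workers $[n-g]$. The firms enter in the order $1,\dots,n$. At any time at most one firm is active, and it proposes to the best worker it has not yet tried. The worker keeps the best proposer so far, and the rejected firm, if any, is the next active one. A firm that has exhausted its list stays single. A new firm enters when none is active. At all times the current matching is stable in the submarket of the workers $[n-g]$ and the inactive firms that have entered.

Follow the process from the moment when the first $n-2g$ firms have been matched. All the matchings we see are stable matchings of reference markets. At the start $g$ workers are single, so $t^0\ge g$, and $s^0\le2n/g$ by (R1). At the end $g$ firms are single. Then (R1), with the workers as the shorter side, gives $t^0(s^0+g)\le2n$. After the single firms are deleted, (R1) gives $s^0t^0\ge n/2$. Hence $s^0\ge g/4$ at the end.

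One proposal changes the partners of at most two firms. By (R3), consecutive values of $s^0$ therefore have ratio $1+o(1)$. In view of \eqref{g}, the first matching with $s^0\ge s$ is as required.\medskip

\noindent\textit{Step 2: the values $x_i$ and $x_i^0$ are close.} The cells that block $M$ although their agents do not want each other have total probability $\Delta=o(n)$. By Lemma \ref{wit}, w.o.p.\ each $\eps$-stable $M$ has $o(n)$ blocking pairs. Let $D$ consist of the firms in these pairs, the agents outside the reference market, and the firms single in $M^0$. Apply Lemma \ref{lattice} to $M$ and $M^0$. By $(*)$, both $M^+$ and $M^-$ satisfy (R3), say with exponential rates $\gamma_+$ and $\gamma_-$. Put $\gamma=n/s$. The numbers $\min(x_i,x_i^0)$ and $\max(x_i,x_i^0)$ are just $x_i$ and $x_i^0$ in some order. So counting those above $z$ gives
\[
e^{-\gamma_+z}+e^{-\gamma_-z}=2e^{-\gamma z}+o(1),\quad\text{uniformly in }z\ge0.
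\]
Using this at $z$ and at $2z$,
\[
(e^{-\gamma_+z}-e^{-\gamma_-z})^2=2(e^{-2\gamma_+z}+e^{-2\gamma_-z})-(e^{-\gamma_+z}+e^{-\gamma_-z})^2=o(1).
\]
Thus, uniformly in $z$, only $o(n)$ firms have $\min(x_i,x_i^0)\le z<\max(x_i,x_i^0)$.

Fix $\beta\in(0,1)$. By (R3), all but $(2\beta+o(1))n$ firms have $\beta\le\gamma x_i\le1/\beta$. This range is covered by a bounded number of intervals between consecutive points $z=(1+\beta)^r/\gamma$, $r\in\mathbb Z$. It follows that all but $3\beta n$ firms are matched in $M^0$ and satisfy
\[
x_i/(1+\beta)\le x_i^0\le(1+\beta)x_i.
\]

\noindent\textit{Step 3: the partners coincide.} By Step 1 and (R1), $t^0=(1+o(1))t$. So at most $2\sqrt\beta\,m$ workers have $y_j^0>t/(m\sqrt\beta)$, and here $m=O(n)$. Hence, apart from $O(\sqrt\beta\,n)$ firms, $M^0(i)\ne M(i)$ implies that $(i,j)$, with $j=M^0(i)$, is a cell of $M$ such that
\[
x_i/(1+\beta)\le X_{i,j}\le(1+\beta)x_i,\qquad Y_{i,j}\le t/(m\sqrt\beta).
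\]
This condition does not involve $M^0$, and its total probability is at most $2\sqrt\beta\,st\le3\sqrt\beta\,n$. By Lemma \ref{wit} with $r=\lceil3e^4\sqrt\beta\,n\rceil$, w.o.p.\ every $\eps$-stable $M$ has $O(\sqrt\beta\,n)$ such cells. It remains to let $\beta\to0$ sufficiently slowly.
\end{proof}

\subsection{The second moment.}

We are going to take a union bound over the pairs $(M,M^0)$, so we need a rough bound for their expected number. Let $Z_0$ be the number of stable matchings.

\begin{lemma}\label{second0}
$\E Z_0^2=O(Q^6)$, uniformly over $n\ge1$ and $k\ge0$.
\end{lemma}

\begin{proof}
We use the following classical facts \cite{GI}. Two stable matchings match the same workers. Giving each firm the better of its two partners produces a stable matching $M$, and giving it the worse produces a stable matching $M'$. Every worker weakly prefers $M'$ to $M$.

If $M$ and $M'$ differ along $\ell$ cycles, they arise from at most $2^\ell$ ordered pairs. The sum of $2^{\#\text{cycles}}$ over the permutations of $[r]$ is $(r+1)!$. So the pairs $(M,M')$ differing at exactly $r$ firms have total multiplicity at most $(m)_n\binom nr(r+1)!$. The term $r=0$ contributes $\E Z_0=O(Q^2)$.

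Fix a pair with $r\ge2$. Denote the values of firm $i$ in $M$ and $M'$ by $x_i\le x_i+w_i$, and those of a matched worker $j$ by $y_j\ge y_j'$. Put $s=\sum x_i$ and $w=\sum w_i$. A pair $(i,j)\notin M\cup M'$ blocks at least one of the two matchings with probability $x_iy_j+w_iy_j'$, or $x_i+w_i$ if $j$ is single. Use $1-z\le e^{-z}$ and integrate over the workers' values. The single workers give the factor $e^{-k(s+w)}$. A matched worker $j$ gives $\Phi_1(s_j^*,w_j^*)$ or $\Phi_2(s_j^*,w_j^*)$, according to whether it has one partner or two. Here $s_j^*,w_j^*$ are the sums $s,w$ with the partners of $j$ omitted, and
\[
\Phi_1(s,w)=\int_0^1e^{-sy-wy}\,dy,\qquad\Phi_2(s,w)=\iint_{0<y'<y<1}e^{-sy-wy'}\,dy\,dy'.
\]
Both functions satisfy $\Phi(\tau s,\tau w)\ge\tau^{-2}\Phi(s,w)$ for $\tau\ge1$. Differentiating at $\tau=1$, we get $s|\partial_s\log\Phi|+w|\partial_w\log\Phi|\le2$. Each of the two derivatives is also at most $1$ in absolute value, so
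\[
|\partial_s\log\Phi|\le\frac4{s+2},\qquad|\partial_w\log\Phi|\le\frac4{w+2}.
\]
Since $s_j^*\ge s-2$ and $w_j^*\ge w-2$, this gives
\[
\log\Phi(s_j^*,w_j^*)\le\log\Phi(s,w)+4(s-s_j^*)/s+4(w-w_j^*)/w.
\]
Each firm is omitted at most twice, so the errors add up to at most $16$. The contribution of $r$ is therefore at most
\[
e^{16}(m)_n\binom nr(r+1)!\int_0^n\!\!\int_0^n\frac{s^{n-1}}{(n-1)!}\frac{w^{r-1}}{(r-1)!}\,\Phi_1^{n-r}\Phi_2^r\,e^{-k(s+w)}\,ds\,dw.
\]
Now $sw\Phi_2=\int_0^1se^{-sy}(1-e^{-wy})\,dy$. Hence $s\Phi_1+sw\Phi_2=1-e^{-s}$, and $\pi:=sw\Phi_2/(1-e^{-s})\le w$. The last display equals
\[
e^{16}\int_0^n\!\!\int_0^n\frac{n\psi(s)}s\cdot r(r+1)\binom nr\pi^r(1-\pi)^{n-r}\cdot\frac{e^{-kw}}w\,ds\,dw.
\]
Summed over $r$, the middle factor is at most $2n\pi+n^2\pi^2$. So the total is at most $e^{16}I\int_0^n(2n+n^2w)e^{-kw}dw$, which is $O(Q^6)$ by \eqref{I}.
\end{proof}

\begin{lemma}\label{second}
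$\E Z^2\le e^{O(\theta n)}$.
\end{lemma}

\begin{proof}
We begin with an estimate for one row. Let $(V_c)$ be independent and uniform on $[0,1]$. For indices $b,b'$ and index sets $S\not\ni b$, $S'\not\ni b'$, put
\[
E=\Bigl\{V_b<\min_{c\in S}V_c,\ V_{b'}<\min_{c\in S'}V_c\Bigr\},\qquad H=\#\{c\in S:V_c\le e^{6\theta}V_b\}.
\]
We claim that if $\Prob(E)>0$, then
\begin{equation}\label{yule}
\E[16^H\mid E]\le1+O(\theta),
\end{equation}
with an absolute constant. On $E$, let $V_b=V_{(0)}<V_{(1)}<\cdots$ be the values on $S\cup\{b\}$, and let $G_r=\log(V_{(r+1)}/V_{(r)})$. Fix $r<|S|$, and split $E$ according to the set $A$ of indices of $V_{(0)},\dots,V_{(r)}$. Put $U=A$ if $b'\in S\setminus A$; in that case $A\cap S'=\emptyset$, unless this part of $E$ is empty. Otherwise put $U=A\cup\{b'\}$. Multiplying the coordinates in $U$ by $e^{-\tau}$, $\tau>0$, preserves $E$, $A$ and $G_0,\dots,G_{r-1}$, and it adds $\tau$ to $G_r$. Its Jacobian is at least $e^{-(r+2)\tau}$. Therefore
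\[
\Prob(G_r>\tau\mid E,G_0,\dots,G_{r-1})\ge e^{-(r+2)\tau}.
\]
So, given $E$, $H$ is stochastically at most the number of births by time $6\theta$ in a Yule process started from two individuals. That number is a sum of two independent geometric variables, each at least $r$ with probability $(1-e^{-6\theta})^r$. This proves \eqref{yule}.

Now condition on $\bY$. For each $M$ this determines the set $S_i$ of workers who want firm $i$, and $M$ is $\eps$-stable if and only if $X_{i,j}\ge qx_i$ for all $i$ and all $j\in S_i$. Let $Z'$ count the matchings with the stronger property that $X_{i,j}>x_i$ for all $i$ and all $j\in S_i$.

Independently for each row, cut $(0,\infty)$ into blocks of logarithmic length $2\theta$, with a uniformly random offset. Resample each $X_{i,j}$ uniformly in the intersection of its block with $(0,1]$. The new matrix $\bX'$ has the same law as $\bX$. Let $H_i(M)=\#\{j\in S_i:X'_{i,j}\le e^{6\theta}X'_{i,M(i)}\}$.

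Suppose that $M$ is $\eps$-stable for $\bX$, and let $h_i=\#\{j\in S_i:X_{i,j}\le e^{2\theta}x_i\}$. Always $h_i\le H_i(M)$. If $h_i=0$, then surely $X'_{i,M(i)}<X'_{i,j}$ for all $j\in S_i$. If $h_i\ge1$, then with probability $1/2$ no block boundary falls in $[qx_i,x_i]$. In that case no member of $S_i$ lies in an earlier block than $M(i)$, and at most $h_i$ lie in the same block. So $M(i)$ comes first in $\bX'$ with probability at least $1/(2h_i+2)\ge4^{-h_i}$. Consequently
\[
Z\le\E\Bigl[\,\sum_{M\text{ counted by }Z'(\bX',\bY)}\ \prod_i4^{H_i(M)}\Bigm|\bX,\bY\Bigr].
\]
Square, apply Jensen's inequality, and expand into a sum over pairs $(M,M')$. Given $\bY$, the rows of $\bX'$ are independent, and the condition that both matchings are counted imposes an event of the form $E$ on each row. As $4^{H_i(M)+H_i(M')}\le(16^{H_i(M)}+16^{H_i(M')})/2$, \eqref{yule} gives $\E Z^2\le(1+O(\theta))^n\,\E Z'^2$.

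Repeat the argument for $Z'$, conditioning on $\bX$ and resampling the columns of $\bY$. The set attached to worker $j$ is now $\{i:X_{i,j}<x_i\}$. For a single worker it must be empty, which is a condition on $\bX$ alone. So a pair of matchings restricts at most $2n$ columns, and $\E Z'^2\le(1+O(\theta))^{2n}\,\E Z_0^2$. Lemma \ref{second0} completes the proof.
\end{proof}

Let $Z_0(R)$ be the number of stable matchings of a reference market $R$. Lemmas \ref{second0} and \ref{second}, \eqref{H} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{pairs}
\sum_R\E\bigl[Z\cdot Z_0(R)\bigr]\le e^{O(\theta n)}.
\end{equation}

\subsection{The upper bound.}

For an agent $a$, write $(V_c)$ for its own entries, that is, its row of $\bX$ or its column of $\bY$. Let $M^0$ be a matching of a reference market $R$, and let $a$ be matched in $M^0$. Denote by $S_a^0$ the set of agents of $R$ on the other side who are single in $M^0$ or prefer $a$ to their $M^0$-partner. Call $a$ \emph{marginal} in $M^0$ if $V_c\le V_{M^0(a)}/q$ for some $c\in S_a^0$. Agents not matched in $M^0$ are not marginal. Let $N(M^0)$ be the number of marginal agents.

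\begin{lemma}\label{share}
W.o.p., for every $\eps$-stable $M$ there is a regular stable matching $M^0$ of a reference market with $T(M)\le N(M^0)+o(\theta n)$.
\end{lemma}

\begin{proof}
Consider a triple $(M,R,M^0)$ and an agent $a$ matched in $M$. Put $b=M(a)$, and let $S$ be the set of agents who want $a$ under $M$. Put $b^0=M^0(a)$ and $S^0=S_a^0$ when these are defined. Call $a$ \emph{exposed} if $b$ is not its partner in $M^0$, or if $b^0=b$ and $V_c\le2V_b$ for some $c\in S\setminus S^0$. Call $a$ \emph{bad} if it owns a tie of $M$ and is not marginal in $M^0$. Clean ties have distinct owners. So by Lemma \ref{clean} it suffices to show that, for the $M^0$ of Lemma \ref{close}, only $o(\theta n)$ agents are bad.\medskip

\noindent\textit{Step 1: only $o(n)$ agents are exposed.} Let $J$ consist of the agents outside $R$ and those whose situations in $M$ and $M^0$ differ. By Lemma \ref{close}, $|J|=o(n)$. If $b^0=b$, then $S\setminus S^0\subset J$. So an exposed agent either belongs to $J$, or shares with a member of $J$ a cell of $M$ such that
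\begin{equation}\label{near}
X_{i,j}\le2x_i,\qquad Y_{i,j}\le2y_j.
\end{equation}
Fix $\beta\in(0,1)$ and let $r=\lceil\beta n\rceil$. For a fixed set of $o(n)$ workers, the events \eqref{near} in their columns have total probability at most $\Lambda=o(n^2/m)$, by \eqref{UI}. There are at most $(em/r)^r$ such sets. By Lemma \ref{wit}, the probability that some regular $\eps$-stable $M$ and some such set have $r$ of these cells is at most
\[
e^{3\theta n}(e^4m\Lambda/r^2)^r\le e^{-n}
\]
for large $n$. Sets of firms are treated in the same way, with $n$ in place of $m$. Letting $\beta\to0$ slowly, we obtain $\alpha\to0$ such that, w.o.p., each triple supplied by Lemma \ref{close} has at most $\alpha n$ exposed agents.\medskip

\noindent\textit{Step 2: one agent.} Fix a triple $(M,R,M^0)$, choose a side of the market, and condition on the matrix of the other side. This determines $S$ and $S^0$ for the agents $a$ of the chosen side. Apart from conditions on the matrix just fixed, the event that $M$ is $\eps$-stable and $M^0$ is stable in $R$ is the intersection of the independent events
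\[
E_a=\{V_c\ge qV_b\text{ for all }c\in S\}\cap\{V_c>V_{b^0}\text{ for all }c\in S^0\}.
\]
Here a condition is omitted if $a$ has no partner in the corresponding matching. For $a$ matched in $M$, let $F_a$ and $B_a$ be the events that $a$ is exposed and bad. Both depend only on the entries of $a$. We claim that
\begin{equation}\label{row}
E_a\cap B_a\subset F_a,\qquad\Prob(E_a\cap B_a)\le5\theta\,\Prob(E_a\cap F_a).
\end{equation}
We may assume that $S\neq\emptyset$.

Suppose first that $b^0=b$. Condition on the values on $S\cup S^0$, and let their minimum $v$ be attained at $c$. On $E_a\cap B_a$ all values on $S^0$ exceed $V_b/q$, while some value on $S$ does not. So $c\in S\setminus S^0$ and $qv\le V_b\le v/q$; in particular $F_a$ holds. Conversely, $c\in S\setminus S^0$ and $v/2\le V_b<v$ together imply $E_a\cap F_a$. The ratio of the lengths of these two intervals for $V_b$ is $2(1/q-q)\le5\theta$.

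In the remaining cases $F_a$ always holds. If $b\in S^0$ and $b^0\in S$, then $E_a$ forces $V_b\le V_{b^0}/q$. So $a$ is marginal, and $E_a\cap B_a$ is empty. Otherwise put $U=\{b,b^0\}$ if $b\in S^0$, and $U=\{b\}$ if $b\notin S^0$ or $b^0$ is undefined. Then $U\cap S=\emptyset$. Multiplying the coordinates in $U$ by $q^2$ maps $E_a$, up to a null set, into the part of $E_a$ on which $a$ owns no tie. Hence $\Prob(E_a\cap B_a)\le(1-q^4)\Prob(E_a)\le4\theta\,\Prob(E_a)$. This proves \eqref{row}.\medskip

\noindent\textit{Step 3: the union bound.} We estimate the conditional probability that all $E_a$ hold, and that on the chosen side at most $\alpha n$ agents are exposed and at least $r$ are bad. Sum over the exact set of exposed agents, and over its $r$-element subsets. By \eqref{row} and independence, the probability is at most
\[
\binom{\lfloor\alpha n\rfloor}r(5\theta)^r\prod_a\Prob(E_a)\le\Bigl(\frac{5e\alpha\theta n}r\Bigr)^r\prod_a\Prob(E_a).
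\]
Remove the conditioning, and sum over all triples and both sides. By \eqref{pairs}, the total is at most $(5e\alpha\theta n/r)^re^{O(\theta n)}$. For $r=\lceil\theta n/\sqrt{\log(1/\alpha)}\,\rceil=o(\theta n)$ this is at most $e^{-\omega\theta n}$ with $\omega\to\infty$. Together with Step 1, this shows that w.o.p.\ each triple supplied by Lemma \ref{close} has fewer than $2r$ bad agents.
\end{proof}

\begin{lemma}\label{upper}
Fix $\delta\in(0,1)$. Outside an event of probability $e^{-\delta^2\mu/3+o(\mu)}$, every $\eps$-stable $M$ has $T(M)\le(1+\delta+o(1))\mu$, and $Z\le2^{(1+3\delta)\mu}$.
\end{lemma}

\begin{proof}
Consider a regular stable matching $M^0$ of a reference market. For the moment let $x_i,y_j,s,t,k$ refer to that market, with its shorter side as the firms. Each marginal agent accounts for its own cell, in which either
\[
x_i\le X_{i,j}\le x_i/q,\ \ Y_{i,j}<y_j,\qquad\text{or}\qquad X_{i,j}<x_i,\ \ y_j\le Y_{i,j}\le y_j/q,
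\]
the worker being matched in the second case. These events have total probability at most $(1/q-1)(2st-ks)$, which is at most $\mu+o(\mu)$. For $\kappa>0$ this follows from \eqref{sizes}; for $\kappa=0$ it follows from (R1) and $\mu\sim2\theta n$. As in Lemma \ref{gen}, the expected sum of $(1+\delta)^{N(M^0)}$, over the regular stable matchings of all reference markets, is at most $e^{\delta\mu+o(\mu)}$. So the probability that one of them has $N(M^0)>(1+\delta)\mu$ is at most
\[
(1+\delta)^{-(1+\delta)\mu}e^{\delta\mu+o(\mu)}\le e^{-\delta^2\mu/3+o(\mu)}.
\]
Lemma \ref{share} now gives the bound on $T(M)$.

By \eqref{uv} with $u=v=1/2$, we have $\sum^*2^{-T(M)}\le2^{\delta\mu}$ outside an event of probability $2^{-\delta\mu+o(\mu)}$. When both bounds hold and all $\eps$-stable matchings are regular,
\[
Z\le2^{\max T(M)}\sum\nolimits^*2^{-T(M)}\le2^{(1+3\delta)\mu}.\qedhere
\]
\end{proof}

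Lemmas \ref{lower} and \ref{upper}, applied with $\delta/3$ in place of $\delta$, prove part (ii) of Theorem \ref{thm1}.

\begin{proof}[Proof of Theorem \ref{thm2}]
Each reversed tie is a blocking pair. Any other blocking pair of an $\eps$-stable $M$ is a cell with $qx_i\le X_{i,j}<x_i$ and $qy_j\le Y_{i,j}<y_j$. Such cells have total probability at most $\theta^2st=o(\theta n)$. By Lemma \ref{wit}, w.o.p.\ every $\eps$-stable $M$ has $T^-(M)+o(\mu)$ blocking pairs. Since $\delta$ in Lemmas \ref{lower} and \ref{upper} is arbitrary, with probability tending to one we have
\[
\max T(M)\le\mu+o(\mu),\qquad Z\ge2^{\mu-o(\mu)}.
\]
The first assertion follows.

Next apply \eqref{uv} with $u=(1\pm\delta)/2$ and $v=1/2$. The part of $\sum^*2^{-T(M)}$ with $|T^-(M)-\mu/2|\ge\delta\mu/2$ has expectation at most $e^{-\delta^2\mu/6+o(\mu)}$. With probability tending to one it is therefore below $e^{-\delta^2\mu/7}$. The number of these matchings is then at most $2^{\mu+o(\mu)}e^{-\delta^2\mu/7}=o(Z)$.
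\end{proof}

\end{document}
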